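# Extremum principles for Goursat-Volterra systems with pointwise state constraints.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of Goursat-Volterra systems with compact control sets and continuous data that are continuously differentiable in the state. We remove the independence hypotheses from the partial extremum principle of Belbas. We also admit finitely many equality and inequality constraints, and pointwise inequality constraints on the possibly discontinuous state; the latter must not contain the distributed control. The principle consists of a condition at points and conditions along the two families of coordinate lines, where the comparison is with strictly feasible lines. Without a constraint qualification it holds with arbitrarily small error. Under an inward-pointing condition it holds exactly, with measures as multipliers. One multiplier serves both families of lines if the constraint set satisfies a rectangle condition. For regular constraint functions of the state alone, that condition is also necessary for this to be true in all problems.

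## 1. Introduction.

Belbas [B] introduced control problems for Volterra systems on a rectangle that contain single as well as double integrals. There are three controls, $u_1(s)$, $u_2(t)$ and $u_{12}(s,t)$. The main result of [B], the partial extremum principle, concerns a simplified model without constraints, and its principal assertions require a control to be absent from part of the dynamics. For example, the assertion about $u_{12}(s,t)$ allows that control only in the double integral.

More is known for Goursat-Darboux equations. The pointwise principle holds for general nonlinear right-hand sides; see, e.g., [LS]. By varying the control on thin strips along characteristics, Srochko [SR1] obtained a stronger condition, now called the variational maximum principle. It is surveyed in [ADS], and a counterpart for boundary controls is given in [AP]. Constrained problems were treated by Srochko [SR2], by Bokmel'der and Dykhta (see [ADS]), and by Gavrilov and Sumin [GS]. To our knowledge, the constraints in this literature are either finite in number or imposed on the solution itself, which is continuous.

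The state of a Goursat-Volterra system is discontinuous in general; in the Goursat-Darboux case it includes the first derivatives of the solution. Pointwise constraints on such a state raise two difficulties. First, the usual expansions are not uniform, so a variation may violate the constraints on a small set of lines. Second, a strip variation changes the state on the strip by a finite amount. A vertical and a horizontal strip may each be feasible while their crossing is not.

We prove the following, under assumptions (i)-(iii) of section 2.

1. Without a constraint qualification, the point condition and either one of the two line conditions hold together, with arbitrarily small error. Under a rectangle condition (R) on the constraint set, all three hold together in this sense (Theorem 6.1).
2. Under an inward-pointing condition the error is zero. The multipliers are then measures that may be singular, but have bounded marginals in the relevant directions (Theorem 6.2).
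3. For constraint functions that are independent of $(s,t)$ and have zero as a regular value, every failure of (R) produces a problem with no common multiplier (Theorem 6.3).
4. Without constraints, the exact principle holds for the full cascaded model of [B], with every control allowed in every term (Corollary 6.4).

The line conditions compare the optimal line with lines that strictly satisfy those constraints which a change of the line can affect. Pointwise constraints containing $u_{12}$ are not treated.

| **Constraints** | **Goursat-Darboux systems** | **Goursat-Volterra systems** |
|---|---|---|
| None | [LS], [SR1] | [B] in part; Corollary 6.4 |
| Finitely many, or pointwise on continuous components | [SR2], [ADS], [GS] | Theorems 6.1, 6.2 |
| Pointwise on discontinuous components | Theorems 6.1, 6.2 | Theorems 6.1-6.3 |

**Table 1.1. Extremum principles, by type of constraint.**

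The form of the line conditions is Srochko's. Diffuse needle variations are standard [LY]. Approximate multipliers taken from a predual space go back to Dubovitskii and Milyutin; see [DO], and [MO] for asymptotic principles. Lemma 5.1 and the passage to the limit in section 8 are close to the theory of virtually continuous functions [VZP]. We deal with infeasible lines by replacing them with copies of neighbouring feasible lines, a step suggested by the removal and repair arguments of graph theory [AT].

## 2. The constrained Goursat-Volterra optimal control problem.

Let $G=[0,A]\times[0,B]$. The sets $\{s\}\times[0,B]$ are *columns*, the sets $[0,A]\times\{t\}$ are *rows*, and both are *lines*. Put

$$\nu_1=ds+\delta_A,\qquad \nu_2=dt+\delta_B,\qquad \nu=\nu_1\otimes\nu_2 .$$

A control is a triple $u(s,t)=(u_1(s),u_2(t),u_{12}(s,t))$ of everywhere defined Borel functions, with values $v=(v_1,v_2,w)$ in $U=U_1\times U_2\times U_{12}$. Its state is the bounded Borel function $x=x_0+x_c+x_r+x_a:G\to\mathbb R^n$, where $x_0$ is a constant and the column, row and area parts are

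$$\begin{aligned}
x_c(s,t)&=e_c(u_1(s))+\int_0^t g_c(s,t,\tau,x(s,\tau),u(s,\tau))\,d\tau,\\
x_r(s,t)&=e_r(u_2(t))+\int_0^s g_r(s,t,\sigma,x(\sigma,t),u(\sigma,t))\,d\sigma,\\
x_a(s,t)&=\int_0^s\!\!\int_0^t g_a(s,t,\sigma,\tau,x(\sigma,\tau),u(\sigma,\tau))\,d\tau\,d\sigma .
\end{aligned}\tag{2.1}$$

Let $J_j(u)=\int_G L_j(s,t,x,u)\,d\nu$ for $0\le j\le m+q$. Each $J_j$ comprises a double integral, two edge integrals and a corner term, as in [B, (2.3)]. The problem is to minimize $J_0$ subject to

$$\begin{gathered}J_j\le0\quad(1\le j\le m),\qquad J_{m+j}=0\quad(1\le j\le q),\\ \varphi_k(s,t,x(s,t))\le0\quad\nu\text{-a.e.}\quad(1\le k\le K).\end{gathered}\tag{2.2}$$

We write $\nabla$ for the derivative in $x$. The following assumptions are in force throughout.

(i). $U_1,U_2,U_{12}$ are compact subsets of Euclidean spaces.

(ii). The functions $e$ are continuous. The functions $g$ and $\varphi_k$ are continuous together with their $x$-derivatives, and $|g|\le C(1+|x|)$. On each of the sets $[0,A)\times[0,B)$, $[0,A)\times\{B\}$, $\{A\}\times[0,B)$, $\{(A,B)\}$, the function $L_j$ agrees with a function that is continuous on $G\times\mathbb R^n\times U$ together with its $x$-derivative.

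(iii). Subspaces $V_c,V_r\subset\mathbb R^n$ are fixed such that $e_c,g_c$ take values in $V_c$, and $e_r,g_r$ take values in $V_r$. (The choice $\mathbb R^n$ is always possible.) ///

We speak of the *smooth case* if, in addition, $U_1,U_2$ are convex and the functions $e,g,L_j$ have derivatives in $(v_1,v_2)$ that are continuous in the same sense.

Let $\mathcal K_c$ be the set of $k$ for which $\varphi_k$ is not invariant under translations of $x$ by $V_c$. Define $\mathcal K_r$ likewise, and put $\hat\varphi=\max_k\varphi_k$. The *rectangle condition* is:

**(R).** For all $(s,t)\in G$, $x\in\mathbb R^n$, $\xi\in V_c$, $\zeta\in V_r$: if $\hat\varphi(s,t,\cdot)$ is negative at $x$, $x+\xi$ and $x+\zeta$, then it is negative at $x+\xi+\zeta$.

It holds whenever $\mathcal K_c\cap\mathcal K_r=\emptyset$. For a Goursat-Darboux equation $Z_{st}=f(s,t,Z,Z_s,Z_t,w)$ with zero Goursat data, take $x=(Z,Z_s,Z_t)$, and let $V_c,V_r$ be the coordinate spaces of $Z_s,Z_t$. Then (R) holds for the constraints $|Z_s|^2\le1$, $|Z_t|^2\le1$, and fails for $|Z_s|^2+|Z_t|^2\le1$.

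The cascaded model [B, (2.2)] is a case of (2.1), if its data have the regularity and growth in (ii). Let $x$ be the sum of its three integrals, so that $y=f_0(s,t,y,u)+x$. This system is triangular, and gives $y=Y(s,t,x,u)$. Substituting $Y$ into $f_2,f_1,f_{12}$ gives $g_c,g_r,g_a$. The terms $e_c,e_r$ allow us to append $u_1,u_2$ to $x$, so that the pointwise constraints may involve these two controls.

Let $\mathcal I_1,\mathcal I_2$ denote integration over $[0,s]$ and over $[0,t]$. The next lemma is a variant of the Gronwall inequality in [B].

<u>Lemma 2.1.</u> Let $Q,h\ge0$ be bounded Borel functions with $Q\le h+M(\mathcal I_1+\mathcal I_2+\mathcal I_1\mathcal I_2)Q$ on $G$. Then $\int Q\,d\nu\le C\int h\,d\nu$, where $C=C(M,A,B)$. If $h\le\alpha(s)+\beta(t)$ with $\alpha,\beta\ge0$, then

$$Q(s,t)\le C\Big(\alpha(s)+\beta(t)+\int_0^A\alpha+\int_0^B\beta\Big).$$

<u>Proof:</u> The $n$-th power of $\mathcal I_1+\mathcal I_2+\mathcal I_1\mathcal I_2$ is a sum of $3^n$ terms $\mathcal I_1^a\mathcal I_2^b$, with $a,b\le n\le a+b$. For $a\ge1$ and $f\ge0$ we have $\mathcal I_1^af\le \frac{A^{a-1}}{(a-1)!}\int_0^Af$, and similarly for $\mathcal I_2$. Since $\max(a,b)\ge n/2$, iteration of the inequality gives a convergent series and both bounds. ///

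Hence all states lie in a fixed ball. After truncating the kernels outside a larger ball, Picard iteration gives existence and uniqueness. All arguments below stay in fixed bounded sets, where the data and their derivatives are bounded and uniformly continuous.

Lemma 2.1 also gives stability: if $\hat x$ satisfies the state equation up to a residual $h$, then $\|x-\hat x\|\le C\|h\|$, both in the supremum norm and in $L^1(\nu)$. In particular, each $J_j$ is continuous under $\nu$-a.e. convergence of controls.

From now on $u^*$ is an optimal control, $x^*$ is its state, and a star denotes evaluation along this pair. We add a constant to $L_0$ so that $J_0^*=0$.

## 3. The Hamiltonian equations.

A *multiplier* $\Lambda=(\lambda,\mu)$ consists of real numbers $\lambda_0,\dots,\lambda_{m+q}$ and nonnegative Borel measures $\mu_1,\dots,\mu_K$ on $G$, such that:

- $\lambda_j\ge0$ for $j\le m$, and $\sum|\lambda_j|+\sum\mu_k(G)=1$;
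- $\mu_k$ is carried by the set $\{\varphi_k^*\le0\}$;
- for $k\in\mathcal K_c$, the $s$-marginal of $\mu_k$ has a bounded density with respect to $\nu_1$;
- for $k\in\mathcal K_r$, the $t$-marginal of $\mu_k$ has a bounded density with respect to $\nu_2$.

A multiplier is *regular* if every $\mu_k$ has a bounded density with respect to $\nu$. In that case the last three requirements are automatic.

Disintegrate $\mu_k=\nu_1(ds)\,\mu_{k,s}(dt)$ for $k\in\mathcal K_c$, and $\mu_k=\nu_2(dt)\,\mu_k^t(ds)$ for $k\in\mathcal K_r$, with Borel kernels of uniformly bounded mass. For a bounded Borel row vector $\psi$ on $G$, set

$$\begin{gathered}\Psi=\psi\,\nu+\sum_k\nabla\varphi_k^*\,\mu_k,\\
\Psi_s=\psi(s,\cdot)\nu_2+\sum_{k\in\mathcal K_c}\nabla\varphi_k^*(s,\cdot)\mu_{k,s},\qquad
\Psi^t=\psi(\cdot,t)\nu_1+\sum_{k\in\mathcal K_r}\nabla\varphi_k^*(\cdot,t)\mu_k^t .\end{gathered}$$

For $k\notin\mathcal K_c$, the gradient $\nabla\varphi_k$ annihilates $V_c$. Thus $\Psi$ acts on $V_c$-valued functions as $\nu_1(ds)\Psi_s(dt)$. Likewise it acts on $V_r$-valued functions as $\nu_2(dt)\Psi^t(ds)$.

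The Hamiltonian is $H(s,t,x,v)=L^\lambda+H_c+H_r+H_a$, where $L^\lambda=\sum\lambda_jL_j$ and

$$\begin{aligned}
H_c&=\int_{(t,B]}\Psi_s(d\tau)\,g_c(s,\tau,t,x,v),\qquad
H_r=\int_{(s,A]}\Psi^t(d\sigma)\,g_r(\sigma,t,s,x,v),\\
H_a&=\int_{(s,A]\times(t,B]}\Psi(d\sigma,d\tau)\,g_a(\sigma,\tau,s,t,x,v).
\end{aligned}\tag{3.1}$$

The *co-state* is the bounded solution of

$$\psi(s,t)=\nabla H(s,t,x^*(s,t),u^*(s,t)).\tag{3.2}$$

This is a linear backward equation with bounded kernels and bounded free term. Integration over $(s,A]$ against $\nu_1$ is adjoint to $\mathcal I_1$, and its powers obey the corresponding factorial bounds in the supremum norm. The same holds in $t$. So the Neumann series converges, and the solution is unique.

A *column control* is a pair $\kappa=(v_1,w(\cdot))$, with $v_1\in U_1$ and $w:[0,B]\to U_{12}$ Borel. Put $u^\kappa(s,t)=(v_1,u_2^*(t),w(t))$. For each $s$, define $x^\kappa(s,\cdot)$ by the one-dimensional Volterra equation

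$$x^\kappa(s,t)=x^*(s,t)-x_c^*(s,t)+e_c(v_1)+\int_0^tg_c(s,t,\tau,x^\kappa(s,\tau),u^\kappa(s,\tau))\,d\tau .\tag{3.3}$$

The *column Hamiltonian* is

$$\mathcal H_c(s,\kappa)=\int_{[0,B]}(H-H_c)(s,t,x^\kappa(s,t),u^\kappa(s,t))\,\nu_2(dt).\tag{3.4}$$

The column control $\kappa_s^*=(u_1^*(s),u_{12}^*(s,\cdot))$ reproduces $x^*(s,\cdot)$. For $\rho>0$, we call $\kappa$ *$\rho$-safe at $s$* if

$$\nu_2\text{-}\operatorname*{ess\,sup}_t\ \varphi_k(s,t,x^\kappa(s,t))<-\rho\qquad\text{for all }k\in\mathcal K_c .$$

It is *safe* if it is $\rho$-safe for some $\rho>0$. Row controls $\kappa'$, their safety, and the row Hamiltonian $\mathcal H_r(t,\kappa')$, built from $H-H_r$, are defined symmetrically.

In the smooth case we also put

$$\Gamma_1(s)=\Psi_s([0,B])\,\nabla_{v_1}e_c^*+\int\nabla_{v_1}H^*(s,t)\,\nu_2(dt),$$

and define $\Gamma_2(t)$ symmetrically.

The following nonnegative numbers measure the failure of the extremum conditions:

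$$\begin{aligned}
D_0={}&-\sum_j\lambda_jJ_j^*-\sum_k\int\varphi_k^*\,d\mu_k
+\int_{G\setminus\{(A,B)\}}\Big[H^*-\min_{w\in U_{12}}H(s,t,x^*,u_1^*,u_2^*,w)\Big]d\nu\\
&+\sum_{i=1,2}\int\max_{v_i\in U_i}\Gamma_i\,(u_i^*-v_i)\,d\nu_i,\\
D_c^\rho={}&\int_0^A\sup_{\kappa\ \rho\text{-safe at }s}\big[\mathcal H_c(s,\kappa_s^*)-\mathcal H_c(s,\kappa)\big]^+ds .
\end{aligned}\tag{3.5}$$

The terms with $\Gamma_i$ are present only in the smooth case. An empty supremum is $0$, and $D_r^\rho$ is defined symmetrically.

## 4. The variational equations.

Fix $\rho>0$. A *variation* $\omega$ consists of:

- finitely many column controls $\kappa_i$ with weights $a_i(s)$, where $\kappa_i$ is $\rho$-safe at $s$ whenever $a_i(s)>0$;
- finitely many row controls $\kappa_i'$ with weights $b_i(t)$, subject to the analogous requirement;
- finitely many points $w_i\in U_{12}$ with weights $p_i(s,t)$;
- Borel functions $\tilde u_1(s)\in U_1$ and $\tilde u_2(t)\in U_2$, which must equal $u_1^*,u_2^*$ outside the smooth case.

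The weights are nonnegative simple Borel functions. Each of $\sum a_i$, $\sum b_i$, $\sum p_i$ is at most $1$, and $a_i(A)=b_i(B)=p_i(A,B)=0$.

Let $\Omega^\rho$ be the set of all variations. Let $\Omega_c^\rho$ consist of those without row controls, and $\Omega_r^\rho$ of those without column controls. Convex combinations are formed by joining the lists, scaling the weights, and averaging the $\tilde u_i$.

For a function $f$ of the state and control at a point of $G$, put

$$\begin{aligned}
\Delta_0f&=\sum_ip_i\,[f(x^*,u_1^*,u_2^*,w_i)-f^*]+\sum_{i=1,2}\nabla_{v_i}f^*\,(\tilde u_i-u_i^*),\\
\Delta_cf&=\sum_ia_i\,[f(x^{\kappa_i},u^{\kappa_i})-f^*],\qquad
\Delta_rf=\sum_ib_i\,[f(x^{\kappa_i'},u^{\kappa_i'})-f^*],
\end{aligned}$$

and $\Delta=\Delta_0+\Delta_c+\Delta_r$. The derivative terms are omitted outside the smooth case. For a kernel $g$, the weights are evaluated at the same point as its state argument.

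The variation $z=z_c+z_r+z_a$ of the state, and the variations of the functionals, are defined by

$$\begin{aligned}
z_c&=\Delta_0e_c+\int_0^t[\nabla g_c^*z+(\Delta_0+\Delta_r)g_c]\,d\tau,\\
z_r&=\Delta_0e_r+\int_0^s[\nabla g_r^*z+(\Delta_0+\Delta_c)g_r]\,d\sigma,\\
z_a&=\int_0^s\!\!\int_0^t[\nabla g_a^*z+\Delta g_a]\,d\tau\,d\sigma,\qquad
\delta J_j=\int_G[\nabla L_j^*z+\Delta L_j]\,d\nu .
\end{aligned}\tag{4.1}$$

Note that $z_c\in V_c$ and $z_r\in V_r$. Let $\ell(\omega)$ be the collection of the numbers $\ell_j=J_j^*+\delta J_j$ and the functions $\ell^k=\varphi_k^*+\nabla\varphi_k^*z$. These are affine in $\omega$. By Lemma 2.1 they are bounded uniformly in $\omega$. Write

$$\langle\Lambda,\ell\rangle=\sum_j\lambda_j\ell_j+\sum_k\int\ell^k\,d\mu_k .$$

<u>Lemma 4.1.</u> For every multiplier,

$$\inf_{\omega\in\Omega^\rho}\langle\Lambda,\ell(\omega)\rangle=-(D_0+D_c^\rho+D_r^\rho).$$

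The same holds for $\Omega_c^\rho$ with $D_r^\rho$ omitted, and for $\Omega_r^\rho$ with $D_c^\rho$ omitted.

<u>Proof:</u> Integrate the equations for $z$ against $\Psi$. Fubini's theorem gives

$$\int d\Psi\,z=\int d\Psi\,\Delta_0(e_c+e_r)+\int\big[\nabla(H-L^\lambda)^*z+\Delta_0(H-L^\lambda)+\Delta_c(H_r+H_a)+\Delta_r(H_c+H_a)\big]d\nu .$$

By (3.2), the left side equals $\int\nabla H^*z\,d\nu+\sum_k\int\nabla\varphi_k^*z\,d\mu_k$. Cancel the common term and add $\sum\lambda_j\delta J_j$. The result is

$$\begin{aligned}\langle\Lambda,\ell\rangle={}&\sum\lambda_jJ_j^*+\sum\int\varphi_k^*\,d\mu_k+\int d\Psi\,\Delta_0(e_c+e_r)\\&+\int\big[\Delta_0H+\Delta_c(H-H_c)+\Delta_r(H-H_r)\big]d\nu .\end{aligned}$$

The ingredients of $\omega$ enter this formula separately, so we may minimize over each in turn.

The column term is $\sum_i\int_0^Aa_i(s)[\mathcal H_c(s,\kappa_i)-\mathcal H_c(s,\kappa_s^*)]\,ds$. Column controls form a separable metric space, as a subset of $U_1\times L^1(\nu_2)$. The function $x^\kappa(s,\cdot)$ depends continuously on $\kappa$ in the supremum norm. Hence $\mathcal H_c(s,\cdot)$ is continuous, and the $\rho$-safe controls form an open set.

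The supremum in (3.5) may therefore be taken over the $\rho$-safe members of one fixed dense sequence. In particular it is measurable. For each $s<A$, give weight $1$ to the first best $\rho$-safe control among the first $n$ members, provided there is one and it lowers $\mathcal H_c$. Let $n\to\infty$. By monotone convergence, the infimum of the column term is $-D_c^\rho$.

The row term is treated in the same way. The same selection from dense sequences in $U_{12},U_1,U_2$ shows that the remaining terms have infimum $-D_0$. ///

## 5. Removal and replacement of lines.

Call a Borel product $S\times T\subset G$ *$\eta$-large* if $\nu_1(S^c)\le\eta$ and $\nu_2(T^c)\le\eta$. For $\eta<1$ this forces $A\in S$ and $B\in T$.

A family of real functions on $G$ is *split* if there are compact metric spaces $E_1,E_2$ and one continuous function $\Phi$ on $E_1\times E_2$, such that every member has the form $\Phi(\iota_1(s),\iota_2(t))$ with Borel maps $\iota_1,\iota_2$.

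A bounded family of Borel functions $f$ with a common modulus of continuity in $s$ is split. Indeed, take $\iota_1(s)=s$ and $\iota_2(t)=f(\cdot,t)$, and use the Arzelà-Ascoli theorem. The same holds with the variables interchanged. A continuous function of $(s,t)$ and of members of finitely many split families again ranges over a split family.

These remarks apply to the components of $x^*$, of $x^\kappa$, and of $z$, uniformly in $\omega$. The row and area parts are equicontinuous in $s$, while the column parts and $x^\kappa-x^*$ are equicontinuous in $t$.

<u>Lemma 5.1.</u> Given a split family and $\eta>0$, there is $\delta>0$ with the following property. Every member $f$ with $\nu\{f>0\}<\delta$ satisfies $f\le\eta$ at every point of some $\eta$-large product.

<u>Proof:</u> Partition each of $E_1,E_2$ into at most $n$ Borel sets, so that $\Phi$ oscillates by at most $\eta$ on each product of pieces. Pull the partitions back by $\iota_1,\iota_2$, and discard the classes of measure less than $\eta/n$. What remains is $\eta$-large. A product of two remaining classes has measure at least $\delta:=(\eta/n)^2$. It therefore contains a point where $f\le0$. ///

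<u>Lemma 5.2.</u> There is a function $\varpi$, depending only on the data, with $\varpi(0+)=0$ and the following property.

Let $S\times T$ be $\eta$-large, with $\eta<1$. Let $\pi_1:[0,A]\to S$ and $\pi_2:[0,B]\to T$ be Borel maps that fix the points of $S$ and $T$, and move no point by more than $5\eta$. Put $\pi=(\pi_1,\pi_2)$. Let $u,u'$ be controls, with states $x,x'$, such that $u_i'=u_i\circ\pi_i$ for $i=1,2$, and $u_{12}'=u_{12}\circ\pi$ outside

$$W=\big((S^c\cup\{A\})\times(T^c\cup\{B\})\big)\setminus\{(A,B)\}.$$

Then $|J_j(u')-J_j(u)|\le\varpi(\eta)$ for all $j$, and

$$\varphi_k(P,x'(P))\le\varphi_k(\pi P,x(\pi P))+\varpi(\eta)\qquad\text{for all }k\text{ and all }P\in G .$$

<u>Proof:</u> Insert $x\circ\pi$ into the state equation for $u'$ at $(s,t)$, and compare with the equation for $x$ at $\pi(s,t)$. The terms $e_c,e_r$ agree.

In the row integrals, for every $t$ and every $\sigma\in S\setminus\{A\}$, both integrands have the state and control arguments $(x,u)(\sigma,\pi_2t)$. The other values of $\sigma$ form a set of length at most $\eta$. The outer arguments and the limits of integration differ by at most $5\eta$. The column and area integrals are compared in the same way.

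So the residual tends to $0$ with $\eta$, uniformly in all choices. By stability, so does $\sup|x'-x\circ\pi|$. This gives the assertion about $\varphi_k$. The assertion about $J_j$ follows because $u'=u$ and $\pi$ is the identity on $S\times T$, whose complement has measure $O(\eta)$. ///

## 6. Partial and joint extremum principles.

We call a principle *joint* if a single multiplier serves for points, columns and rows.

<u>Theorem 6.1.</u> Assume (i)-(iii), let $u^*$ be optimal, and let $\gamma,\rho>0$.

(a) There is a regular multiplier with $D_0+D_c^\rho\le\gamma$, and there is one with $D_0+D_r^\rho\le\gamma$.

(b) If (R) holds, there is a regular multiplier with $D_0+D_c^\rho+D_r^\rho\le\gamma$. ///

For exact conditions we use an inward-pointing hypothesis. It involves only one-dimensional linear equations.

**(I).** There are $c_1>0$ and a variation without column or row controls, and with $\tilde u_2=u_2^*$, for which the solution of

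$$\bar z(s,t)=\Delta_0e_c+\int_0^t[\nabla g_c^*\,\bar z(s,\tau)+\Delta_0g_c]\,d\tau$$

satisfies $\varphi_k^*+\nabla\varphi_k^*\bar z\le-c_1$, $\nu$-a.e., for all $k\in\mathcal K_c$. The symmetric statement holds for rows and $k\in\mathcal K_r$.

This hypothesis is void when $\mathcal K_c=\mathcal K_r=\emptyset$. The exact conditions are the following.

**(E$_0$).** $\lambda_jJ_j^*=0$ for all $j$, and $\varphi_k^*=0$ $\mu_k$-a.e. for all $k$. For $\nu$-a.e. $(s,t)\ne(A,B)$, the value $u_{12}^*(s,t)$ minimizes $H(s,t,x^*,u_1^*,u_2^*,\cdot)$ over $U_{12}$. In the smooth case, $u_i^*$ minimizes $v_i\mapsto\Gamma_iv_i$ over $U_i$, $\nu_i$-a.e., for $i=1,2$.

**(E$_c$).** For a.e. $s\in[0,A)$, we have $\mathcal H_c(s,\kappa_s^*)\le\mathcal H_c(s,\kappa)$ for every $\kappa$ that is safe at $s$.

**(E$_r$).** The symmetric statement holds for rows.

<u>Theorem 6.2.</u> Assume (i)-(iii), and let $u^*$ be optimal and satisfy (I). Then some multiplier satisfies (E$_0$) and (E$_c$), and some multiplier satisfies (E$_0$) and (E$_r$). If (R) holds, one multiplier satisfies all three. ///

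<u>Theorem 6.3.</u> Let $\varphi_k=\varphi_k(x)$ be $C^1$ functions, with $\nabla\varphi_k\ne0$ on $\{\varphi_k=0\}$. Let $V_c,V_r$ be subspaces for which (R) fails. Then there are a problem with these $\varphi_k,V_c,V_r$, belonging to the smooth case, an optimal control satisfying (I), and $\rho>0$, such that $D_0+D_c^\rho+D_r^\rho\ge\rho$ for every multiplier. ///

Thus, for such constraint functions, the joint principle holds in all problems if and only if (R) holds.

<u>Corollary 6.4.</u> Consider the unconstrained cascaded problem [B, (2.2)-(2.3)], under (i) and (ii). An optimal control satisfies (E$_0$), (E$_c$) and (E$_r$) with $\lambda_0=1$, and all column and row controls are admitted for comparison.

<u>Proof:</u> Conditions (R) and (I) are void, and every line control is safe. ///

The corollary also applies to minimizers in the narrower control classes (iv), (iv\*) of [B]. Those classes contain the step controls on rectangular grids whose last intervals are closed. Every Borel control is a $\nu$-a.e. limit of such controls, so the minimum is the same.

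We now compare with [B, section 7]. For the simplified model, equation (3.2) is [B, (3.14)]. The restrictions of $\psi$ to the interior, the two edges and the corner are $\psi_{12},\psi_1,\psi_2,\psi_0$. The restrictions of $H$ are $h_{12},h_1,h_2,h_0$, evaluated at $y=f_0+x$.

Hence (E$_0$) contains the assertions of [B] about $u_{12}(s,t)$, $u_{12}(A,t)$ and $u_{12}(s,B)$. If $f_0,f_2$ do not depend on $u_1$, and $\kappa=(v_1,u_{12}^*(s,\cdot))$, then $x^\kappa(s,\cdot)=x^*(s,\cdot)$. In that case $\mathcal H_c$ equals $h_1+\int_0^Bh_{12}\,dt$ up to a term independent of $v_1$. This gives the assertion about $u_1(s)$, and the one about $u_2(t)$ is symmetric.

Without independence, the passage to $\mathcal H_c$ is necessary. On the unit square take

$$y=\int_0^tu_1(s)\,d\tau,\qquad U_1=[-1,1],\qquad J_0=\iint(6y^2-u_1^2)\,ds\,dt=\int_0^1u_1^2\,ds .$$

At the optimum $u_1^*=0$, we have $h_1+\int h_{12}\,dt=-v_1^2$, whereas $\mathcal H_c=v_1^2$.

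The three remaining assertions of [B] concern $u_1(A)$, $u_2(B)$ and $u_{12}(A,B)$. They are immediate when these values do not affect the state, and they can fail otherwise. For instance, take $y=u_{12}\in[-1,1]$, with cost $2y(A,B)^2-u_{12}(A,B)^2$.

## 7. Proof of Theorem 6.1.

Let $\Omega$ be $\Omega_c^\rho$ or $\Omega_r^\rho$ in case (a), and $\Omega^\rho$ in case (b). Suppose the conclusion fails. By Lemma 4.1,

$$\inf_{\omega\in\Omega}\langle\Lambda,\ell(\omega)\rangle<-\gamma\qquad\text{for every regular multiplier }\Lambda.\tag{7.1}$$

We shall construct a feasible control with $J_0<0$. There are four parts: separation; expansion along oscillating controls; feasibility outside a small set of lines; replacement of those lines.

**Part I.**

The set $\ell(\Omega)$ is convex and bounded in $\mathbb R^{1+m+q}\times L^2(\nu)^K$. Its closure is therefore weakly compact. For $d\in\{-1,1\}^q$, define the closed convex set

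$$\mathcal D_d=\{\ell_j\le-\gamma\ \ (0\le j\le m),\quad \ell_{m+j}=\gamma d_j\ \ (1\le j\le q),\quad \ell^k\le-\gamma\ \text{ a.e.}\ \ (1\le k\le K)\}.$$

If $q=0$, there is one such set.

We claim that the closure of $\ell(\Omega)$ meets every $\mathcal D_d$. Otherwise, strict separation gives $\Lambda\ne0$, with densities in $L^2(\nu)$, such that

$$\inf\langle\Lambda,\ell(\Omega)\rangle>\sup\langle\Lambda,\mathcal D_d\rangle .$$

Since the supremum is finite, $\Lambda$ has the signs of a multiplier. After normalization, the supremum is at least $-\gamma$. The set $\ell(\Omega)$ is bounded in the supremum norm. So we can truncate the densities and normalize again, keeping the infimum above $-\gamma$. This contradicts (7.1).

**Part II.**

Let $\omega_d\in\Omega$, $d\in\{-1,1\}^q$, be arbitrary for the moment. For $\theta\in[-1,1]^q$ put

$$\omega_\theta=\sum_d\Big(\prod_{j=1}^q\frac{1+d_j\theta_j}2\Big)\omega_d .$$

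The same convex combination of the vectors $d$ equals $\theta$. The weights of $\omega_\theta$ are continuous in $\theta$, and are constant on the cells of finite Borel partitions that do not depend on $\theta$.

Let $0<\varepsilon\le1/2$, let $N\ge1/\varepsilon$ be an integer, and let $\operatorname{fr}$ denote the fractional part. Give column $s$ the *label* $i$ if

$$\varepsilon\sum_{i'<i}a_{i'}(s)\le\operatorname{fr}(Ns)<\varepsilon\sum_{i'\le i}a_{i'}(s).$$

Label rows in the same way, using $b_i$ and $\operatorname{fr}(Nt)$. Label points using $p_i$ and $\operatorname{fr}(N^2(s+t))$. The column $s=A$, the row $t=B$ and the point $(A,B)$ receive no label.

Define a control $u=u_\theta$, with state $x$, as follows.

- On a column with label $i$, the value of $u_1$ is the first entry of $\kappa_i$. On other columns it is $u_1^*+\varepsilon(\tilde u_1-u_1^*)$. The control $u_2$ is defined likewise.
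- The value $u_{12}(s,t)$ is taken from $\kappa_i$ if the column has label $i$. Failing that, it is taken from $\kappa_i'$ if the row has label $i$. Failing that, it is $w_i$ if the point has label $i$. Otherwise it is $u_{12}^*(s,t)$.

*All bounds $O(\cdot)$ and $o(\varepsilon)$ below depend only on the data. They are uniform in the $\omega_d$, in $\theta$ and in $N$.*

A point *carries* the labels of its column, of its row, and of itself. For any interval $I$ and any $b$,

$$|\{\sigma\in I:\operatorname{fr}(N\sigma+b)<\varepsilon\}|\le\varepsilon|I|+\varepsilon/N .$$

Thus, on each line, the points carrying a label other than that of the line form a set of length $O(\varepsilon)$. Those carrying two such labels form a set of length $O(\varepsilon^2)$. Indeed, on a row the latter length is at most $(AN+1)(\varepsilon^2/N+\varepsilon/N^2)$. It follows that the points carrying at least one label have $\nu$-measure $O(\varepsilon)$, and those carrying at least two have $\nu$-measure $O(\varepsilon^2)$.

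Let $\xi=x^{\kappa_i}-x^*$ on columns with label $i$, and $\xi=0$ on unlabelled columns. Define $\zeta$ likewise for rows. Substitute $x^*+\xi+\zeta$ and $u$ in the right sides of (2.1). Along a line, outside a set of length $O(\varepsilon)$, this pair is within $O(\varepsilon)$ of the pair prescribed by the label of the line, or of $(x^*,u^*)$ if there is no label. By (3.3), the three right sides equal $x_c^*+\xi$, $x_r^*+\zeta$ and $x_a^*$, up to $O(\varepsilon)$. Stability then gives, everywhere on $G$,

$$x_c=x_c^*+\xi+O(\varepsilon),\qquad x_r=x_r^*+\zeta+O(\varepsilon),\qquad x_a=x_a^*+O(\varepsilon).\tag{7.2}$$

Let $z$ correspond to $\omega_\theta$. Put $Q=|x-x^*-\varepsilon z|$ off the labelled lines, and $Q=0$ on them. Let $\Delta^Nf$ be obtained from $\varepsilon\Delta f$ by replacing $\varepsilon a_i,\varepsilon b_i,\varepsilon p_i$ with the indicator functions of the corresponding labels. For $f=g_c,g_r,g_a,L_j$, Taylor's formula and (7.2) give

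$$f(x,u)-f^*=\varepsilon\nabla f^*z+\Delta^Nf+O(Q)+\text{error}.\tag{7.3}$$

The error is $o(\varepsilon)$ at points carrying no label, $O(\varepsilon)$ at points carrying one, and $O(1)$ elsewhere. Its integral along any unlabelled line, or over $G$, is therefore $o(\varepsilon)$.

Next we replace $\Delta^N$ by its mean. We use the elementary fact that

$$\int h(\sigma)\,\big[1_I(\operatorname{fr}(N\sigma+b))-|I|\big]\,d\sigma\to0\qquad(N\to\infty),\tag{7.4}$$

uniformly over intervals $I\subset[0,1]$, shifts $b$, and $h$ in a compact subset of $L^1$. This is clear for step functions, and follows in general by approximation.

Fix $t$, and consider the column and point terms of $\int_0^s(\Delta^N-\varepsilon\Delta)g_r\,d\sigma$. After splitting into cells, they are a finite sum of integrals (7.4), with frequency $N$ or $N^2$. The functions $h$ depend continuously on $s$ in $L^1$. Let $\beta_N(t)$ be the supremum of the norm of this sum over $s$ and $\theta$. Then $\beta_N$ is Borel, uniformly bounded, and tends to $0$ for every $t$. Define $\alpha_N(s)$ symmetrically.

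The corresponding terms for $g_a$ and $L_j$ tend to $0$ uniformly in $(s,t,\theta)$, by (7.4) and dominated convergence. Choose $\delta_N\to0$ that bounds these terms, as well as $\int\alpha_N\,d\nu_1$ and $\int\beta_N\,d\nu_2$.

On an unlabelled row, the row terms of $\Delta^Ng_r$ vanish, in agreement with (4.1). There we also have $e_r(u_2)-e_r^*=\varepsilon\Delta_0e_r+o(\varepsilon)$. Unlabelled columns are symmetric. Integrating (7.3) and subtracting $\varepsilon$ times (4.1), we obtain

$$Q\le o(\varepsilon)+\alpha_N(s)+\beta_N(t)+\delta_N+C(\mathcal I_1+\mathcal I_2+\mathcal I_1\mathcal I_2)Q .$$

Apply Lemma 2.1, and insert the resulting bound into each integral separately. This gives

$$\begin{aligned}
|x_c-x_c^*-\varepsilon z_c|&\le o(\varepsilon)+C(\alpha_N(s)+\delta_N)&&\text{on unlabelled columns},\\
|x_r-x_r^*-\varepsilon z_r|&\le o(\varepsilon)+C(\beta_N(t)+\delta_N)&&\text{on unlabelled rows},\\
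|x_a-x_a^*-\varepsilon z_a|&\le o(\varepsilon)+C\delta_N&&\text{on }G,\\
|J_j(u_\theta)-J_j^*-\varepsilon\,\delta J_j|&\le o(\varepsilon)+C\delta_N .
\end{aligned}\tag{7.5}$$

**Part III.**

The parameters are chosen in the order $\varepsilon$, $\eta$, $(\omega_d)$, $N$. We first show that, for any $\varepsilon\in(0,1/2]$ and $\eta\in(0,1)$, there are variations $\omega_d$, an integer $N\ge\max(1/\varepsilon,1/\eta)$, and an $\eta$-large product $S\times T$, such that the following hold for all $\theta$.

1. $\ell_j(\omega_\theta)\le-\gamma/2$ for $j\le m$, and $|\ell_{m+j}(\omega_\theta)-\gamma\theta_j|\le\gamma/2$ for $1\le j\le q$.
2. $\varphi_k^*+\varepsilon\nabla\varphi_k^*z\le-\varepsilon\gamma/2$ on $S\times T$, for all $k$.
3. $\varphi_k(s,t,x^{\kappa_i})\le-\rho/2$ at the points of $S\times T$ where $a_i(s)>0$, for $k\in\mathcal K_c$. The same holds for rows.
4. $\alpha_N\le\varepsilon^2$ on $S$, $\beta_N\le\varepsilon^2$ on $T$, and $\delta_N\le\varepsilon^2$.

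By convexity, it suffices to secure 1-3 for the $\omega_d$. Using Part I, take $\ell(\omega_d)$ close to $\mathcal D_d$. Then 1 holds. Moreover, the function

$$\varphi_k^*+\varepsilon\nabla\varphi_k^*z=(1-\varepsilon)\varphi_k^*+\varepsilon\ell^k$$

exceeds $-3\varepsilon\gamma/4$ only on a set of arbitrarily small measure. These functions form a split family as $\omega$ ranges over $\Omega$. Lemma 5.1 therefore gives 2 on an $\eta/3$-large product.

The $\omega_d$ are now fixed. Each of the finitely many functions $1_{\{a_i>0\}}(s)\,[\varphi_k(s,t,x^{\kappa_i})+\rho]$, $k\in\mathcal K_c$, is split and is nonpositive a.e. The same is true for rows. Lemma 5.1 gives 3 on another $\eta/3$-large product. For large $N$, property 4 holds on a third. We intersect the three.

By 4, the right sides of (7.5) are $o(\varepsilon)$ on $S\times T$, uniformly in all these choices.

Fix $(s,t)\in S\times T$, and omit it from the notation. Put $\xi'=x_c-x_c^*-\varepsilon z_c$ if the column is labelled, and $\xi'=0$ otherwise. Define $\zeta'$ likewise for the row, and put $\bar x=x-\xi'-\zeta'$. Then $\xi'\in V_c$, $\zeta'\in V_r$, and $\bar x=x^*+\varepsilon z+o(\varepsilon)$. By 2,

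$$\hat\varphi(\bar x)\le-\varepsilon\gamma/2+o(\varepsilon).$$

Suppose the column has label $i$. By (7.2), $\bar x+\xi'=x^{\kappa_i}+O(\varepsilon)$. So 3 gives $\varphi_k(\bar x+\xi')\le-\rho/2+O(\varepsilon)$ for $k\in\mathcal K_c$. For the other $k$, we have $\varphi_k(\bar x+\xi')=\varphi_k(\bar x)$. Rows are symmetric.

We now fix $\varepsilon$, depending only on $\gamma$, $\rho$ and the data, so small that the last error in (7.5) is at most $\varepsilon\gamma/8$ and

$$\hat\varphi(\bar x),\quad\hat\varphi(\bar x+\xi'),\quad\hat\varphi(\bar x+\zeta')\ \le\ -\varepsilon\gamma/4 .\tag{7.6}$$

In case (a), one of $\xi',\zeta'$ vanishes, so $x$ is one of these three points. In case (b), consider all $(s,t,\bar x,\xi',\zeta')\in G\times\mathbb R^n\times V_c\times V_r$ that satisfy (7.6) and lie in a fixed large closed ball. They form a compact set, on which $\hat\varphi(s,t,\bar x+\xi'+\zeta')$ is negative by (R). In both cases there is $c_0>0$, *independent of $\eta$, the $\omega_d$ and $N$*, such that

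$$\hat\varphi(s,t,x(s,t))\le-c_0\qquad\text{on }S\times T,\text{ for all }\theta .\tag{7.7}$$

**Part IV.**

Fix $\eta<1$ with $5\eta<\min(A,B)$ and $\varpi(\eta)<\min(c_0,\varepsilon\gamma/8)$. Choose $\omega_d,N,S,T$ as in Part III.

In an interval of length $5\eta$, the points with $\operatorname{fr}(Ns)<\varepsilon$ occupy length at most $3\eta$. The points of $S^c$ occupy length at most $\eta$. So every such subinterval of $[0,A]$ contains a point of $S\setminus\{A\}$ whose column is unlabelled for every $\theta$. Cover $[0,A]$ by finitely many such intervals. We obtain a map $\pi_1$ as in Lemma 5.2, independent of $\theta$, which sends $S^c$ to finitely many of these columns. Construct $\pi_2$ in the same way.

Define $u_\theta'$ from $u_\theta$ as in Lemma 5.2, taking $u_{12}'=u_{12}^*$ on $W$. By (7.7), it satisfies the pointwise constraints at every point of $G$. Since $J_j^*+\varepsilon\,\delta J_j=(1-\varepsilon)J_j^*+\varepsilon\ell_j$, property 1 gives

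$$J_j(u_\theta')\le-\varepsilon\gamma/4\quad(0\le j\le m),\qquad|J_{m+j}(u_\theta')-\varepsilon\gamma\theta_j|\le3\varepsilon\gamma/4\quad(1\le j\le q).\tag{7.8}$$

We check that $u_\theta'\to u_{\bar\theta}'$ $\nu$-a.e. as $\theta\to\bar\theta$. The weights are simple functions. Hence a label can fail to be locally constant at $\bar\theta$ only for finitely many columns $s<A$, finitely many rows $t<B$, and points other than $(A,B)$ with $s+t$ in a finite set. These form a $\nu$-null set. Each of the finitely many copied lines is never labelled, and contains only finitely many exceptional points. On $W$, the control $u_{12}'$ does not depend on $\theta$. This proves the convergence, so each $J_j(u_\theta')$ is continuous in $\theta$.

By (7.8), the continuous map

$$\theta\mapsto\theta-(\varepsilon\gamma)^{-1}\big(J_{m+j}(u_\theta')\big)_{1\le j\le q}$$

sends $[-1,1]^q$ into itself. At a Brouwer fixed point, all the equality constraints hold. (If $q=0$, this step is not needed.) The corresponding control is feasible and has $J_0<0=J_0^*$, a contradiction. ///

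## 8. Exact multipliers and necessity of the rectangle condition.

<u>Proof of Theorem 6.2:</u> We treat the joint case; the other two are identical, with $\Omega_c^\rho$ or $\Omega_r^\rho$ in place of $\Omega^\rho$. Apply Theorem 6.1 with $\gamma=\rho=1/n$. By Lemma 4.1, we get regular multipliers $\Lambda^n$ with

$$\langle\Lambda^n,\ell(\omega)\rangle\ge-1/n\qquad(\omega\in\Omega^{1/n}).\tag{8.1}$$

Let $S\subset[0,A]$ be a Borel set. Restrict the variation in (I) to the columns in $S$, by setting $p_i=0$ and $\tilde u_1=u_1^*$ elsewhere. For this variation, the function $1_S(s)\bar z$ satisfies the equation for $z$ up to a uniform residual $O(\nu_1(S))$. Hence $z=1_S\bar z+O(\nu_1(S))$ and $\delta J_j=O(\nu_1(S))$.

We have $\nabla\varphi_k^*\bar z=0$ for $k\notin\mathcal K_c$. Also $\varphi_k^*\le0$ a.e. and $\lambda_j^nJ_j^*\le0$. Therefore (8.1) gives

$$c_1\sum_{k\in\mathcal K_c}\mu_k^n(S\times[0,B])\le C\nu_1(S)+1/n .\tag{8.2}$$

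A symmetric estimate holds for rows.

Pass to a subsequence such that $\lambda^n\to\lambda$ and $\mu_k^n\to\mu_k$ weakly. The normalization is preserved, because $G$ is compact. Estimate (8.2), without the term $1/n$, holds for the limit when $S$ is open. By regularity it holds for all Borel sets. So the marginals of the $\mu_k$ have the required bounded densities.

Fix $\omega\in\Omega^\rho$, with any $\rho>0$, and fix $k$. The functions $\ell^k$ and $(\varphi_k^*)^+$ need not be continuous, so the convergence of their integrals requires an argument.

By Lusin's theorem, the map $s\mapsto(x_c^*(s,\cdot),z_c(s,\cdot))$, with values in the continuous functions on $[0,B]$, is continuous on a compact set $S$ with $\nu_1(S^c)\le\eta$. If $k\notin\mathcal K_c$, our two functions do not involve $x_c^*$ or $z_c$, and we take $S=[0,A]$ instead. Choose $T$ symmetrically. The area parts are continuous on $G$, so both functions are continuous on $S\times T$.

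Extend them continuously to $G$, with the same bounds. By (8.2), the complement of $S\times T$ has $\mu_k^n$-measure $O(\eta+1/n)$ and $\mu_k$-measure $O(\eta)$. Let $n\to\infty$, and then $\eta\to0$. This shows that the integrals of both functions converge.

It follows that $\int(\varphi_k^*)^+d\mu_k=0$, so $\Lambda=(\lambda,\mu)$ is a multiplier. It also follows that $\langle\Lambda,\ell(\omega)\rangle\ge0$. By Lemma 4.1, $D_0=D_c^\rho=D_r^\rho=0$ for every $\rho>0$. Taking a sequence $\rho\to0$ gives (E$_0$), (E$_c$) and (E$_r$). ///

<u>Proof of Theorem 6.3:</u> There are $x_0$, $\xi\in V_c$ and $\zeta\in V_r$ such that $\hat\varphi<0$ at $x_0,x_0+\xi,x_0+\zeta$, while $\hat\varphi(x_0+\xi+\zeta)\ge0$. By the hypothesis on the gradients, a small shift of $x_0$ makes the last inequality strict. Choose $\rho\in(0,1)$ with $\hat\varphi<-\rho$ at the first three points.

Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi(1)=1$. Take its support so close to $1$ that $\hat\varphi(x_0+v_1\xi+v_2\zeta)>0$ whenever $\chi(v_1)\chi(v_2)>0$. Let $A=B=1$ and $U_1=U_2=[0,1]$, and let $U_{12}$ be a point. Put

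$$x=x_0+u_1(s)\xi+u_2(t)\zeta,\qquad X_i=\iint\chi(u_i)\,ds\,dt,$$

$$J_0=X_2-2X_1,\qquad J_1=X_1-2X_2\le0 .\tag{8.3}$$

The pointwise constraints force $X_1X_2=0$. Then $J_1\le0$ forces $X_1=0$, and so $J_0\ge0$. Hence $u^*=0$ is optimal. It satisfies (I), with the trivial variation.

For any multiplier we have $H=L^\lambda$. The line controls with $v_1=1$ and with $v_2=1$ are $\rho$-safe. Therefore

$$D_c^\rho\ge2\lambda_0-\lambda_1,\qquad D_r^\rho\ge2\lambda_1-\lambda_0,\qquad D_0\ge\rho\sum_k\mu_k(G).$$

By the normalization, the sum is at least $\rho$. ///

We close with three examples, all on the unit square.

*The joint principle can fail with a distributed control alone.* Consider $Z_{st}=u_{12}\in[0,0.8]^2$, with $Z=(Z^1,Z^2)$ and zero Goursat data. Let $x=(Z^1_s,Z^2_t)$, and impose $|x|^2\le1$. Use the functionals (8.3), with

$$X_1=\int_0^1\chi_1(s)\chi_2(x^1(s,1))\,ds,\qquad X_2=\int_0^1\chi_1(t)\chi_2(x^2(1,t))\,dt .$$

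Here $\chi_1,\chi_2\ge0$ are smooth. The function $\chi_1$ has integral $1$ and support in $[0.95,1]$. The function $\chi_2$ vanishes below $0.79$, and $\chi_2(0.8)=1$.

If $X_1X_2>0$, both components of $x$ are at least $0.75$ on a set of positive area, which is infeasible. So $u^*=0$ is optimal, as before. The constant column control $(0.8,0)$ and the constant row control $(0,0.8)$ give the same three lower bounds, with $\rho=1/3$.

*Exact multipliers can be singular.* Minimize $-\iint(u_1+u_2)\,ds\,dt$, with $u_i\in[-1,1]$, subject to $x=u_1(s)+u_2(t)\le(s-t)^2$. This is a dual Kantorovich problem. Averaging the constraint over small diagonal squares shows that $u^*=0$ is optimal. Condition (I) holds, with $\tilde u_1=-1$ for columns and $\tilde u_2=-1$ for rows.

Condition (E$_0$) says that $\mu$ is carried by the diagonal, and that both of its marginals are $\lambda_0$ times Lebesgue measure. Thus $\lambda_0=1/2$, and $2\mu$ is the optimal transport plan.

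*Without (I), the error in Theorem 6.1 cannot always be made zero.* Minimize $-\iint u_1\,ds\,dt$, with $x=u_1(s)\in[-1,1]$, subject to $sx\le0$. The control $u_1^*=0$ is optimal. Condition (E$_0$) would require $s\,\mu_s([0,1])=\lambda_0$ for a.e. $s<1$, and no mass on the edge $s=1$. Since the marginal density is bounded, this gives $\lambda_0=0$ and $\mu=0$, contrary to the normalization.
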